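\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HX}{\mathcal{H}_X}
\newcommand{\HY}{\mathcal{H}_Y}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{The Price of Linearity: Optimal Aggregation and Adaptation\\ for Conditional Mean Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional mean embedding (CME) is fitted once and then used to estimate $\E[g(Y)|X]$ for every $g$ in an output reproducing kernel Hilbert space. We determine how much accuracy this costs, compared with tuning a separate regression for each $g$. We give an algorithm that merges several CME estimators into one which, for every $g$, is as accurate as the best of them for that $g$, up to an additive term. When the output residuals have eigenvalue decay $j^{-1/q}$, this term is of order $n^{-1/(1+q)}$. We prove that this order is unavoidable, even for two candidates. For Sobolev kernels, we then find all the rates that one embedding can attain simultaneously when the smoothness of $\E[g(Y)|X]$ varies with $g$. If the input eigenvalues decay like $i^{-1/p}$, the scalar rates can all be attained together if and only if $q\le p$. Otherwise every CME estimator loses a power of $n$ on some test function. The upper and lower rates match without logarithmic factors.
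\end{abstract}

\section{Introduction}
Many statistical procedures need the conditional expectation
\[ [Pg](x):=\E[g(Y)\mid X=x] \]
for a whole family of test functions $g$. The conditional mean embedding (CME) stores these in a single map $F_*$, with values in a reproducing kernel Hilbert space (RKHS) $\HY$, such that $Pg=\langle g,F_*\rangle$ for all $g\in\HY$ \cite{song,grun,park}. One estimates $F_*$ before knowing which $g$ will be needed, and the resulting estimate of $Pg$ is linear in $g$. Applications to instrumental variables \cite{singh} and dynamical systems \cite{kostic} are built on this linearity.

Existing theory suggests that this convenience is free. Li, Meunier, Mollenhauer and Gretton \cite{li22} assume that $F_*$ has smoothness $\beta$ and that the input eigenvalues decay like $i^{-1/p}$. Under an embedding condition, they show that ridge regression attains the scalar rate $n^{-\beta/(\beta+p)}$ of \cite{fs}, whatever the size of $\HY$. Their analysis has been extended to general outputs and spectral filters \cite{li24,meunier}, and there are parallel results in operator norm \cite{talwai,kostic}.

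These results assign one exponent to all test functions. Yet the smoothness of $Pg$ usually depends on $g$. For example, one coordinate of $Y$ may depend smoothly on $X$ and another roughly. A user who regresses $g(Y)$ on $X$ directly can choose the regularization, the kernel and even the method to suit $g$. This raises two questions.

The first concerns \emph{aggregation}. Given $K$ estimated embeddings, is there one embedding that matches the best of them on each $g$? For a single regression, the cost of matching the best of $K$ candidates is of order $\log K/n$ \cite{tsy03}. Choosing a candidate separately for each $g$, however, destroys linearity. The second concerns \emph{adaptation}. Can one embedding attain, for each $g$, the rate that corresponds to the smoothness of that particular $Pg$? The closest earlier work does not answer these questions.
\begin{enumerate}
\item Multilevel regression \cite{jin} regularizes fixed output directions differently, following a prescribed source condition. The estimator of \cite{tang} is optimal for a scale of H\"older integral probability metrics at once. Both are judged by global losses, and not by the difficulty of an individual $g$.
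\item Singular value shrinkage \cite{em,ms,matsuda} adapts to all quadratic losses in Gaussian models, with a fixed finite output dimension.
\item Chernov and Vovk \cite{cv} compete with finitely many experts, each of which has its own loss. Omniprediction \cite{omni} has a similar aim. Here every $g$ in an infinite dimensional space defines a loss, and the issue is how the cost depends on that space.
\end{enumerate}

We answer both questions. Let $j^{-1/q}$ be the eigenvalue decay on the output side. Theorem~\ref{theo:agg} gives an explicit algorithm for \textbf{aggregation in the Loewner order}, that is, for all $g$ at once, with leading constant one and remainder $n^{-1/(1+q)}$. It yields a \textbf{tuning-free estimator that adapts to each test function} up to this remainder (Theorem~\ref{theo:rate}). Theorem~\ref{theo:lower} is a \textbf{matching lower bound}. It shows that a regression problem over the \emph{output} RKHS is hidden in the linearity constraint, which a reduction to scalar outputs, as in \cite{li22,li24}, cannot detect. Finally, Theorems~\ref{theo:trade} and~\ref{theo:frontier} give the \textbf{complete set of simultaneously attainable rates} for Sobolev kernels. In particular, two scalar minimax rates $n^{-r_1}$ and $n^{-r_2}$ with $r_1<r_2$ are attainable by one embedding if and only if
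\[ q\,r_1+r_2\le 1 . \]

\section{Background}
We observe $n\ge2$ independent copies $(x_t,y_t)$ of a pair $(X,Y)$, which takes values in standard Borel spaces $E_X$, $E_Y$ and has marginals $\pi$, $\nu$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A_+$ is the positive part of $A$. We write $\|A\|$ for the operator norm and $\|A\|_{S_1}$ for the trace norm. The letters $c,C$ denote positive constants that may change from line to line.

{\bf Kernels and Covariance Operators:} The kernels $k_X,k_Y$ are measurable and bounded by $1$. They have separable RKHSs $\HX,\HY$ and feature maps $\phi_X,\phi_Y$. Norms and inner products of elements of $\HY$ carry no subscript. The CME is $F_*(x)=\E[\phi_Y(Y)|X=x]$. The operators
\[ C_{XX}=\E[\phi_X(X)\otimes\phi_X(X)],\qquad C_{YY}=\E[\phi_Y(Y)\otimes\phi_Y(Y)] \]
have nonincreasing eigenvalues $(\mu_i)$ and $(\eta_j)$. For a positive trace class operator $A$ and $\zeta>0$, put
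\[ \Gamma(A,\zeta):=\log\det(\Id+A/\zeta),\qquad \Gamma_X:=\Gamma(C_{XX},\cdot),\qquad \Gamma_Y:=\Gamma(C_{YY},\cdot). \]
We use the standard facts that $\Gamma(\cdot,\zeta)$ is monotone, concave and subadditive, and that $\Gamma(A,\zeta)\le\tr A/\zeta$.

{\bf Interpolation Spaces:} Let $(e_i)$ be the $L_2(\pi)$-orthonormal eigenfunctions associated with the positive $\mu_i$. As in \cite{fs}, $[\mathcal H]_X^\beta$ consists of the functions $f=\sum_i a_ie_i$ with $\|f\|_\beta^2:=\sum_i a_i^2\mu_i^{-\beta}<\infty$. We set $\|f\|_\beta=\infty$ for all other $f$. The source condition of \cite{li22} requires
\[ \|F_*\|_\beta^2:=\sum_j\|Pd_j\|_\beta^2<\infty \]
for an orthonormal basis $(d_j)$ of $\HY$. Our rates for a given $g$ only require $\|Pg\|_\beta<\infty$.

{\bf Risk Operator:} A \emph{CME estimator} is any measurable, data-dependent map $\hat F:E_X\to\HY$. Its risk at $g$ is
\[ R(\hat F;g):=\E\,\|\langle g,\hat F\rangle-Pg\|^2_{L_2(\pi)} . \]
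For square integrable estimators we also define
\[ \cE(\hat F):=\int(\hat F-F_*)\otimes(\hat F-F_*)\,d\pi,\qquad \cR(\hat F):=\E\,\cE(\hat F). \]
Then $R(\hat F;g)=\langle g,\cR(\hat F)g\rangle$, so a Loewner inequality between risk operators compares estimators on every test function. The usual $L_2(\pi;\HY)$ risk is $\tr\cR(\hat F)$.

\section{Aggregation of CMEs in the Loewner Order}
Suppose we have $K$ candidates. Candidate $k$ is a sequence of square integrable CME estimators $F_{k,1},\dots,F_{k,n}$, where $F_{k,t}$ may use the first $t-1$ observations and independent auxiliary data. An embedding fitted beforehand corresponds to a constant sequence. Define
\[ \xi_{k,t}:=F_{k,t}(x_t)-\phi_Y(y_t),\qquad
\cR_k:=\frac1n\sum_{t=1}^n\cR(F_{k,t}),\qquad
\Sigma_k:=\frac1n\sum_{t=1}^n\E[\xi_{k,t}\otimes\xi_{k,t}]. \]

\begin{defn}[The aggregate]\label{def:agg}
Let $U=\{2^i:7\le i\le7+\log_2n\}$, $J=\{1,\dots,K\}\times(U\cup\{*\})$ and $\ell=\log|J|$. For $j=(k,u)\in J$, start from $w_{j,1}=1/|J|$. Put $M_{j,1}=u\,\Id$ if $u\in U$, and $M_{j,t}=64\,\Id$ for all $t$ if $u=*$. For $t=1,\dots,n$, define
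\begin{equation}\label{eq:pred}
G_t(x):=\argmin_{\|v\|\le1}\ \sum_{j=(k,u)\in J}w_{j,t}\Big(1+\big\|M_{j,t}^{-1/2}(v-F_{k,t}(x))\big\|^2\Big)^{1/2}.
\end{equation}
With $\xi_t:=G_t(x_t)-\phi_Y(y_t)$, update
\begin{align*}
N_{j,t}&:=M_{j,t}+\xi_{k,t}\otimes\xi_{k,t}-\xi_t\otimes\xi_t,\\
w_{j,t+1}&:=w_{j,t}\det(M_{j,t}^{-1}N_{j,t})^{-1/2},\\
M_{j,t+1}&:=N_{j,t}+(64\,\Id-N_{j,t})_+\qquad\text{if }u\ne*.
\end{align*}
The aggregate is $\hat F:=\frac1n\sum_{t=1}^nG_t$.
\end{defn}

Since $\|\xi_t\|\le2$, we have $M_{j,t}\succeq64\,\Id$ and $N_{j,t}\succeq60\,\Id$. The objective in \eqref{eq:pred} is strongly convex on the ball. Its minimizer is therefore unique and depends continuously on the weights, operators and candidate values, so $\hat F$ is measurable.

The operator $M_{j,t}$ is small in the directions where candidate $k$ has done better than the aggregate. In those directions, \eqref{eq:pred} pulls the next prediction towards that candidate.

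\begin{theo}\label{theo:agg}
Let the law of $(X,Y)$ be arbitrary. Fix $\zeta\in[1/n,1]$ and put $\Lambda_k:=\Gamma(\Sigma_k,\zeta)+2\ell$.
\begin{enumerate}
\item For every $k$ there is a positive operator $T_k$ such that
\[ \cR(\hat F)\preceq\cR_k+T_k,\qquad \|T_k\|\le128\Big(\zeta+\frac{\Lambda_k}{n}\Big),\qquad \tr T_k\le128\,\zeta\Lambda_k . \]
\item For every $k$, $\ \tr\cR(\hat F)\le\tr\cR_k+128\,\ell/n$.
\item Suppose the candidates are fixed maps $F_k$ with $\sup_x\|F_k(x)\|\le B$, where $B\ge1$. Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, for all $k$,
\[ \cE(\hat F)\preceq(1+\epsilon)\,\cE(F_k)+\frac{CB^2}{\epsilon}\Big(\zeta+\frac{\Lambda_k+\log(1/\delta)}{n}\Big)\Id, \]
where $C$ is an absolute constant.
\end{enumerate}
\end{theo}

Suppose that the eigenvalues of all the $\Sigma_k$ are at most $cj^{-1/q}$, with $q<1$. Taking $\zeta=n^{-1/(1+q)}$ in part 1 gives, for every $g\in\HY$,
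\begin{equation}\label{eq:price}
R(\hat F;g)\le\min_k\,\langle g,\cR_kg\rangle+C\Big(n^{-\frac1{1+q}}+\frac{\log K}{n}\Big)\|g\|^2 .
\end{equation}
The minimizing $k$ depends on $g$, although $\hat F$ does not. Part 2 shows that the same estimator has a nearly parametric remainder in the usual risk. Part 3 holds for all $g$ on one event, so it covers test functions chosen after seeing the data.

\begin{rem}
Suppose $F_{k,t}(x)$ is a linear combination of $\phi_Y(y_1),\dots,\phi_Y(y_{t-1})$, as it is for kernel regression. By induction the same holds for $G_t(x)$, because projecting $v$ onto this span increases neither its norm nor any term of \eqref{eq:pred}. Evaluating $\hat F(x)$ then takes $n$ smooth convex programs of dimension less than $n$, all expressed through Gram matrices.
\end{rem}

\begin{rem}
Without the lower cutoff on the spectrum, $w_{j,t}$ would formally be a Gaussian average, over $g$, of the exponentiated regret on $g$. The algorithm thus combines the idea of \cite{cv} with Gaussian mixing as in \cite{aps}. The choice of $G_t$ follows the potential method \cite{cbl}, and controlling a spectrum through a barrier is familiar from \cite{bss}. A Gaussian $g$ is unbounded, however, so the usual one-step inequality fails. The cutoff restores it, and Lemma~\ref{lma:det} bounds the total cost of the cutoff.
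\end{rem}

\section{Learning Rates for Individual Test Functions}
Our only distributional assumption is on eigenvalue decay: for some $p,q\in(0,1]$ and $c_0>0$,
\begin{equation}\label{evd}
\mu_i\le c_0\,i^{-1/p},\qquad \eta_j\le c_0\,j^{-1/q}\qquad\text{for all }i,j.\tag{EVD}
\end{equation}
This always holds with $p=q=c_0=1$. We do not need an embedding property.

As candidates we use the Vovk--Azoury--Warmuth form of ridge regression \cite{vovk,aw}. For a bounded measurable map $\psi$ from $E_X$ to a separable Hilbert space, let
\begin{equation}\label{eq:vaw}
F^\psi_t(x):=\sum_{s<t}\Big\langle\psi(x_s),\Big(\Id+\psi(x)\otimes\psi(x)+\sum_{i<t}\psi(x_i)\otimes\psi(x_i)\Big)^{-1}\psi(x)\Big\rangle\,\phi_Y(y_s).
\end{equation}
The \emph{ridge candidate} with parameter $\lambda$ has $\psi=\phi_X/\sqrt{n\lambda}$. In scalar kernel regression, sequential ridge estimators were used in \cite{jco} to obtain optimal misspecified rates.

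\begin{theo}\label{theo:rate}
Let $\hat F$ be the aggregate of the ridge candidates with $\lambda=2^{-i}$, $0\le i\le n$. For every law of $(X,Y)$ and every $g\in\HY$,
\begin{align*}
R(\hat F;g)\le{}&\inf_{f\in\HX,\ \lambda\in[2^{-n},1]}\Big\{\|f-Pg\|_{L_2(\pi)}^2+2\lambda\|f\|_{\HX}^2+\|g\|^2\frac{\Gamma_X(\lambda)}n\Big\}\\
&+512\,\|g\|^2\inf_{\zeta\in[1/n,1]}\Big\{\zeta+\frac{\Gamma_Y(\zeta)+\log(n+1)}n\Big\}.
\end{align*}
Under \eqref{evd} there is $C=C(p,q,c_0)$ such that, for all $\beta\in(0,1]$ and $g\in\HY$,
\begin{align}
R(\hat F;g)&\le C\Big(n^{-\frac\beta{\beta+p}}+n^{-\frac1{1+q}}\Big)\big(\|g\|^2+\|Pg\|_\beta^2\big),\label{eq:rate}\\
\tr\cR(\hat F)&\le C\,n^{-\frac\beta{\beta+p}}\big(1+\|F_*\|_\beta^2\big).\label{eq:hs}
\end{align}
\end{theo}

The estimator uses no knowledge of $p,q,\beta,\pi$ or $\nu$. By \eqref{eq:hs} it retains, in expectation, the $L_2$ rate of \cite{li22}. By \eqref{eq:rate} it also attains the scalar rate on each $g$ with $\beta\le p/q$, however rough the other conditional expectations are. We restrict attention to $\beta\le1$. On a Sobolev scale this covers any bounded range of smoothness, since $k_X$ may have arbitrarily high order.

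The comparison extends to arbitrary regression methods, which need not be linear in the response. Assume that for each $\varepsilon\in(0,1]$ the unit ball of $\HY$ contains a uniform-norm $\varepsilon$-net of cardinality $N(\varepsilon)$, with
\begin{equation}\label{ent}
\log N(\varepsilon)\le c\,\varepsilon^{-2q}.\tag{ENT}
\end{equation}
This holds for the Sobolev space $W_2^s([0,1]^d)$, $s>d/2$, with $q=d/(2s)$ \cite{bs}. It implies the output half of \eqref{evd} for every $\nu$ (Lemma~\ref{lma:gamma}).

\begin{cor}\label{cor:black}
Assume \eqref{ent} and put $\varepsilon_n=n^{-1/(2+2q)}$. For each $g$ with $\|g\|\le1$, let $\hat f_g$ be any estimator of $Pg$ from $n$ observations, and put $\varrho(g)^2:=\E\|\hat f_g-Pg\|^2_{L_2(\pi)}$. There is a CME estimator $\hat F$ using $2n$ observations such that, for every law and every $g$ with $\|g\|\le1$,
\[ R(\hat F;g)^{1/2}\le\sup\{\varrho(g'):\|g'\|\le1,\ \|g'-g\|_\infty\le\varepsilon_n\}+C\varepsilon_n . \]
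\end{cor}

When $q>p$, the bound \eqref{eq:rate} stops improving at $\beta=p/q$. One can do better on smoother conditional expectations by giving up accuracy on rougher ones. The next definition describes this trade-off.

\begin{defn}
A profile $r:(0,1]\to[0,1]$ is \emph{attainable} on a class of laws if one sequence of CME estimators $\hat F_n$ has the following property. For each $\beta\in(0,1]$ there is $K_\beta$ such that
\[ R(\hat F_n;g)\le K_\beta\,n^{-r(\beta)}\big(\|g\|^2+\|Pg\|_\beta^2\big) \]
for all $n\ge2$, all laws in the class and all $g\in\HY$.
\end{defn}

By homogeneity, this asks for the rate $n^{-r(\beta)}$ whenever $\|g\|\le1$ and $\|Pg\|_\beta\le1$. Separate regressions achieve $r(\beta)=\beta/(\beta+p)$ for all $\beta$: apply Theorem~\ref{theo:rate} to the real output $g(Y)/\|g\|$, whose covariance has a single eigenvalue.

\begin{theo}\label{theo:trade}
For each $\tau\in[0,\frac q{1+q}]$, the profile
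\[ r_\tau(\beta):=\min\Big\{\frac\beta{\beta+p},\ \ 1-\tau,\ \ \tau\max\Big(\frac1q,\frac\beta p\Big)\Big\} \]
is attainable on the class of all laws satisfying \eqref{evd} with given $p,q,c_0$.
\end{theo}

The estimator computes the aggregate $\hat F$ on half of the sample. On the other half it runs \eqref{eq:vaw} with a combination of $k_X$ and the learned kernel $\langle\hat F(x),\hat F(x')\rangle$. For comparison, the bias--variance bound for a single $\lambda=n^{-\tau/p}$ gives the profile $\min\{1-\tau,\tau\beta/p\}$, which meets the scalar rate for at most one $\beta$.

\section{Lower Bounds}
We first show that the remainder in \eqref{eq:price} is necessary. The two candidates come from the corner cases discussed in \cite[Appendix D]{li22}. One is the CME under independence, and the other mixes independence with $Y=X$.

\begin{theo}\label{theo:lower}
Let $k_Y$ and $\nu$ be arbitrary with $\eta_3>0$. Take $E_X=E_Y$ and $\bar\phi=\int\phi_Y\,d\nu$. There is $\epsilon\in(0,1)$ such that the candidates
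\[ F_1(x)=\bar\phi,\qquad F_2(x)=\epsilon\,\phi_Y(x)+(1-\epsilon)\bar\phi \]
have the following property. For every $n$ and every CME estimator $\hat F$, there are a law with both marginals equal to $\nu$ and a unit vector $g\in\HY$ such that
\[ \min_{k=1,2}R(F_k;g)=0,\qquad R(\hat F;g)\ge\frac{\eta_2^2}{1750}\,\max_{m\ge1}\,\min\Big\{\frac mn,\eta_{m+2}\Big\}. \]
\end{theo}

Both candidates are CMEs of laws with marginals $\nu$, so Jensen's inequality gives $\Sigma_k\preceq4C_{YY}$. If $\eta_j\asymp j^{-1/q}$, Theorems~\ref{theo:agg} and~\ref{theo:lower} therefore identify the optimal remainder as $n^{-1/(1+q)}$. Since the better candidate has zero error, allowing a larger leading constant does not help.

The proof writes a fixed test function as a difference of two unknown ones. The first candidate is exact on one of them and the second is exact on the other. By linearity, an embedding that matches both must estimate the conditional expectation of the fixed function. That task is as hard as regression over a ball of $\HY$.

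The same mechanism limits adaptation.

\begin{theo}\label{theo:frontier}
Let $E_X=[0,1]^{d_X}$ and $E_Y=[0,1]^{d_Y}$. Let $\HX$ and $\HY$ be norm-equivalent to Sobolev spaces of orders $s_X>d_X/2$ and $s_Y>d_Y/2$, as for Mat\'ern kernels. Put $p=d_X/(2s_X)$ and $q=d_Y/(2s_Y)$. On the class of all laws with $X$ uniform, a profile $r$ is attainable if and only if $r\le r_\tau$ for some $\tau\in[0,\frac q{1+q}]$.
\end{theo}

\begin{cor}\label{cor:two}
In the setting of Theorem~\ref{theo:frontier}, let $0<\beta_1<\beta_2\le1$ and $r_i=\beta_i/(\beta_i+p)$. There is an attainable profile with $r(\beta_1)=r_1$ and $r(\beta_2)=r_2$ if and only if $qr_1+r_2\le1$. The profile $\beta/(\beta+p)$ is attainable on all of $(0,1]$ if and only if $q\le p$.
\end{cor}

\begin{rem}
Take $d_X=d_Y=1$, $s_X=2$ and the Laplace output kernel, so that $q=1/2$. Separate regressions attain $n^{-2/3}$ when $Pg\in W_2^1$ and $n^{-4/5}$ when $Pg\in W_2^2$. No embedding does both. The proof shows that any embedding with the first rate has risk at least $cn^{-2/3}$ for some law and some unit vector $g$ with $Pg=0$.
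\end{rem}

\section{Conclusion}
Replacing separately tuned regressions by one embedding has an additive cost of order $n^{-1/(1+q)}$, which is the rate of well-specified regression in the output RKHS. This cost does not appear in the minimax rates of \cite{li22}, but it decides which rates an embedding can attain on individual test functions. For Sobolev kernels, full adaptation is possible exactly when the output kernel has at least as much smoothness per dimension as the input kernel.

Three questions remain. The bounds in Theorems~\ref{theo:agg} and~\ref{theo:lower} need not match when the spectrum is not polynomial. The adaptive rates are proved in expectation for each $g$, whereas the uniform high-probability bound requires bounded candidates. Finally, we have not treated input norms stronger than $L_2(\pi)$.

\appendix

\section{Proof of Theorem \ref{theo:agg}}
\paragraph{Sketch of Proof.} Lemma~\ref{lma:det} bounds a sum of operators in the Loewner order, provided that a product of determinants is not too small. The choice of $G_t$ guarantees this for the regret on every data sequence, and taking expectations gives parts 1 and 2. For part 3 we apply the lemma again, controlling the determinants by a supermartingale.

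\subsection{A Determinant Bound for Sums of Operators}
\begin{lma}\label{lma:det}
Let $L>0$ and $u\ge2L$. Let $Z_1,\dots,Z_n$ be self-adjoint trace class operators with $Z_t\preceq\frac L2\Id$. Define $M_1=u\,\Id$ and
\[ N_t=M_t-Z_t,\qquad D_t=\det(M_t^{-1}N_t),\qquad M_{t+1}=N_t+(L\,\Id-N_t)_+ . \]
Suppose $-\sum_tZ_t\preceq V$ for a positive trace class operator $V$, and put $\Lambda=\Gamma(V,u)-\sum_t\log D_t$. Then there is $T\succeq0$ with
\[ \sum_tZ_t\preceq T,\qquad\|T\|\le u+2L\Lambda,\qquad\tr T\le u\Lambda . \]
\end{lma}
\begin{proof}
We have $M_t\succeq L\,\Id$ and $N_t\succeq\frac L2\Id$. Both operators differ from $u\,\Id$ by a trace class operator. Hence all determinants are defined and positive, and $E_t:=(L\,\Id-N_t)_+$ has finite rank. Put
\[ E=\sum_tE_t,\qquad M=M_{n+1}=u\,\Id-\sum_tZ_t+E,\qquad H=(u\,\Id-M)_+ . \]
Passing from $N_t$ to $M_{t+1}$ raises each eigenvalue $a<L$ to $L$, and $\log(L/a)\ge(L-a)/L$. Telescoping gives
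\[ \log\det(M/u)\ge\sum_t\log D_t+\frac{\tr E}L . \]
On the other hand, $M\preceq u\,\Id+V+E$. Apply the min--max principle to the eigenvalues of $M$ above $u$, and the inequality $\log(a/u)\le(a-u)/u$ to those below $u$. This gives
\[ \log\det(M/u)\le\Gamma(V+E,u)-\frac{\tr H}u\le\Gamma(V,u)+\frac{\tr E}u-\frac{\tr H}u . \]
Since $u\ge2L$, the two bounds imply
\[ \frac{\tr E}{2L}+\frac{\tr H}{u}\le\Lambda . \]
Finally, $\sum_tZ_t=u\,\Id-M+E\preceq H+E$ and $\|H\|\le u$. Take $T=H+E$.
\end{proof}

\subsection{Bounding the Regret}
Write $S=\sum_t\xi_t\otimes\xi_t$ and $S_k=\sum_t\xi_{k,t}\otimes\xi_{k,t}$.

\begin{lma}\label{lma:regret}
For every data sequence, every $k$ and every $u\in U$, there is $T\succeq0$ with
\[ S-S_k\preceq T,\qquad\|T\|\le u+128\big(\Gamma(S_k,u)+2\ell\big),\qquad\tr T\le u\big(\Gamma(S_k,u)+2\ell\big). \]
Moreover, $\tr S\le\tr S_k+128\,\ell$.
\end{lma}
\begin{proof}
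Fix $t$ and $j=(k,u)\in J$. Write $M=M_{j,t}$ and $\Delta=\xi_t-\xi_{k,t}=G_t(x_t)-F_{k,t}(x_t)$, and put
\[ a=\langle\xi_t,M^{-1}\xi_t\rangle,\quad b=\langle\Delta,M^{-1}\Delta\rangle,\quad z=\langle\Delta,M^{-1}\xi_t\rangle,\quad \gamma_j=\frac z{\sqrt{1+b}} . \]
Then $a\le1/16$ and $z^2\le ab$. Consequently $|\gamma_j|\le1/4$ and $\gamma_j^2\le b/16$. Since
\[ N_{j,t}-M=\Delta\otimes\Delta-\Delta\otimes\xi_t-\xi_t\otimes\Delta, \]
Sylvester's determinant identity gives
\[ D_{j,t}:=\det(M^{-1}N_{j,t})=\det\begin{pmatrix}1-z&-b\\z-a&1-z+b\end{pmatrix}=(1-z)^2+b(1-a). \]
We have $|z-\gamma_j|=|\gamma_j|(\sqrt{1+b}-1)\le b/8$, and therefore $D_{j,t}\ge1-2\gamma_j+\frac{11}{16}b$. Also,
\[ \frac1{(1+\gamma_j)^2}=1-2\gamma_j+\gamma_j^2\,\frac{3+2\gamma_j}{(1+\gamma_j)^2}\le1-2\gamma_j+\frac7{16}b . \]
It follows that $D_{j,t}^{-1/2}\le1+\gamma_j$.

The point $\phi_Y(y_t)$ is feasible in \eqref{eq:pred}. The derivative of the objective at $G_t(x_t)$ in the direction $-\xi_t$ is therefore nonnegative, which says that $\sum_jw_{j,t}\gamma_j\le0$. Hence $\sum_jw_{j,t+1}\le\sum_jw_{j,t}$. In particular $w_{j,n+1}\le1$, that is,
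\begin{equation}\label{eq:logD}
-\sum_t\log D_{j,t}\le2\ell\qquad\text{for all }j\in J.
\end{equation}
For $u\in U$, apply Lemma~\ref{lma:det} with $L=64$, $V=S_k$ and $Z_t=\xi_t\otimes\xi_t-\xi_{k,t}\otimes\xi_{k,t}\preceq4\,\Id$. For $u=*$, combine \eqref{eq:logD} with $\log D_{j,t}\le(\|\xi_{k,t}\|^2-\|\xi_t\|^2)/64$.
\end{proof}

\subsection{Bounding the Risk}
Let $\E_t$ denote expectation given the auxiliary data and the first $t-1$ observations. Let $\Sigma_*$ be the covariance of $\phi_Y(Y)-F_*(X)$. This noise is centered given $X$, so
\begin{equation}\label{eq:cond}
\E_t[\xi_t\otimes\xi_t]=\cE(G_t)+\Sigma_*,\qquad\E_t[\xi_{k,t}\otimes\xi_{k,t}]=\cE(F_{k,t})+\Sigma_* .
\end{equation}
By convexity, $n\cE(\hat F)\preceq\sum_t\cE(G_t)$. Thus $n(\cR(\hat F)-\cR_k)\preceq\E[S-S_k]$.

Choose the smallest $u\in U$ with $u\ge n\zeta$. Then $u\le128n\zeta$. By concavity,
\[ \E\,\Gamma(S_k,u)\le\Gamma(n\Sigma_k,u)\le\Gamma(\Sigma_k,\zeta). \]
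Parts 1 and 2 now follow from Lemma~\ref{lma:regret}, with $T_k=\E T/n$.

\subsection{The High-Probability Bound}
Fix $k$, and keep $u$, $T$ and $Z_t$ as above. Put $\kappa=\epsilon/4$, $L=200B^2/\kappa$ and $u'=2Ln\zeta$. With $A_t=\cE(G_t)$ and $A=\cE(F_k)$, define
\[ Z'_t=(1-\kappa)A_t-(1+\kappa)A-Z_t . \]
By \eqref{eq:cond}, $\E_tZ_t'=-\kappa(A_t+A)$. We have $\tr(A_t+A)\le8B^2$. The operator $Z_t$ is the symmetric part of $\Delta\otimes(\xi_t+\xi_{k,t})$, where $\|\Delta\|\le2B$ and $\|\xi_t+\xi_{k,t}\|\le4B$. Hence $\|Z'_t\|_{S_1}\le20B^2\le L/2$.

Run the recursion of Lemma~\ref{lma:det} with $L,u',Z'_t$, and call its terms $M'_t$ and $D'_t$. Note that $M'_t$ is determined by the past. Put
\[ W=(M'_t)^{-1/2}Z'_t(M'_t)^{-1/2},\qquad\bar b=\tr\big((M'_t)^{-1}(A_t+A)\big)\le8B^2/L . \]
Then $\|W\|_{S_1}\le1/2$ and $\E_t\tr W=-\kappa\bar b$. Furthermore,
\[ \|W\|_{S_1}\le\tfrac32\bar b+4BL^{-1/2}\|(M'_t)^{-1/2}\Delta\|,\qquad\E_t\|(M'_t)^{-1/2}\Delta\|^2\le2\bar b . \]
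These give
\[ \E_t\|W\|_{S_1}^2\le\tfrac92\bar b^2+64B^2\bar b/L\le100B^2\bar b/L=\kappa\bar b/2 . \]
Expand $\det(\Id-W)^{-1}$ as a product of geometric series in the eigenvalues of $W$. The terms of degree $i$ sum to at most $\|W\|_{S_1}^i$ in absolute value. Therefore
\[ 1/D'_t=\det(\Id-W)^{-1}\le1+\tr W+2\|W\|_{S_1}^2, \]
and so $\E_t[1/D'_t]\le1$.

Let $s=\log(2K/\delta)\le\ell+\log(1/\delta)$. By Markov's inequality and Lemma~\ref{lma:edet}, with probability at least $1-\delta/K$ we have both
\[ -\sum_t\log D'_t\le s,\qquad\Gamma(S_k,u)\le\Gamma(\Sigma_k,\zeta)+s . \]
On this event, $\|T\|\le128(n\zeta+\Lambda_k+s)$ and $\tr T\le u(\Lambda_k+s)$. Since $A\preceq\Sigma_k$, we have $-\sum_tZ'_t\preceq V:=2n\Sigma_k+T$. Since $u'\ge\max(u,2n\zeta)$, we have $\Gamma(V,u')\le2\Lambda_k+s$. Lemma~\ref{lma:det} now yields
\[ (1-\kappa)n\cE(\hat F)\preceq(1+\kappa)nA+\sum_tZ'_t+T\preceq(1+\kappa)nA+CL(n\zeta+\Lambda_k+s)\Id . \]
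Use $(1+\kappa)/(1-\kappa)\le1+\epsilon$ and take a union bound over $k$.\qed

\section{Proofs of the Learning Rates}
\subsection{The Ridge Candidates}
The next lemma is the regret bound of \cite{vovk,aw}, applied to each test function. We include its short proof because we need the dependence on the individual responses.

\begin{lma}\label{lma:vaw}
Let $\cR_\psi$ and $\Sigma_\psi$ be the operators $\cR_k$ and $\Sigma_k$ of the candidate \eqref{eq:vaw}. There are random variables $h_t\in[0,1]$ with
\[ \E\sum_th_t\le\Gamma\big(n\E[\psi(X)\otimes\psi(X)],1\big) \]
such that, for all $g\in\HY$ and all $f$ in the feature space of $\psi$,
\[ \langle g,\cR_\psi g\rangle\le\|\langle f,\psi\rangle-Pg\|^2_{L_2(\pi)}+\frac{\|f\|^2}n+\frac1n\E\sum_th_t\,g(y_t)^2 . \]
Moreover, $\cR_\psi\preceq\Sigma_\psi\preceq2C_{YY}$.
\end{lma}
\begin{proof}
Write $\psi_t=\psi(x_t)$ and $b_t=g(y_t)$, and put
\[ A_t=\Id+\sum_{s\le t}\psi_s\otimes\psi_s,\qquad v_t=\sum_{s\le t}b_s\psi_s,\qquad h_t=\langle\psi_t,A_t^{-1}\psi_t\rangle . \]
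We have $1-h_t=\det A_{t-1}/\det A_t$. Hence $h_t\in[0,1)$ and $\sum_th_t\le\log\det A_n$. Concavity gives the bound on $\E\sum_th_t$.

The prediction of $b_t$ is $\hat b_t=\langle v_{t-1},A_t^{-1}\psi_t\rangle$. Let
\[ V_t:=\min_f\Big\{\|f\|^2+\sum_{s\le t}(\langle f,\psi_s\rangle-b_s)^2\Big\}=\sum_{s\le t}b_s^2-\langle v_t,A_t^{-1}v_t\rangle . \]
The identity $A_{t-1}^{-1}-A_t^{-1}=(1-h_t)^{-1}(A_t^{-1}\psi_t)\otimes(A_t^{-1}\psi_t)$ gives
\[ V_t-V_{t-1}=b_t^2-2b_t\hat b_t-h_tb_t^2+\frac{\hat b_t^2}{1-h_t}\ge(\hat b_t-b_t)^2-h_tb_t^2 . \]
Summing over $t$, we obtain for every $f$
\[ \sum_t(\hat b_t-b_t)^2\le\|f\|^2+\sum_t(\langle f,\psi_t\rangle-b_t)^2+\sum_th_tb_t^2 . \]
Taking expectations and subtracting $n\langle g,\Sigma_*g\rangle$ proves the risk bound. Taking $f=0$ proves $\Sigma_\psi\preceq2C_{YY}$, and $\cR_\psi\preceq\Sigma_\psi$ follows from \eqref{eq:cond}.
\end{proof}

If $Pg=\sum_ia_ie_i$ and $0<\beta\le1$, minimizing coordinatewise gives
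\begin{equation}\label{eq:bias}
\inf_{f\in\HX}\big\{\|f-Pg\|^2_{L_2(\pi)}+\lambda\|f\|_{\HX}^2\big\}=\sum_i\frac{\lambda a_i^2}{\mu_i+\lambda}\le\lambda^\beta\|Pg\|_\beta^2 .
\end{equation}

\subsection{Proof of Theorem \ref{theo:rate}}
Here $K=n+1$, so $\ell\le2\log(n+1)$. By Lemma~\ref{lma:vaw},
\begin{equation}\label{eq:Lam}
\Lambda_k\le2\Gamma_Y(\zeta)+4\log(n+1).
\end{equation}
Every $\lambda\in[2^{-n},1]$ has a grid point in $[\lambda,2\lambda]$. The oracle inequality follows from Theorem~\ref{theo:agg}(1), Lemma~\ref{lma:vaw} and $|g(y)|\le\|g\|$.

Now take $\lambda=n^{-1/(\beta+p)}$ and $\zeta=n^{-1/(1+q)}$. This $\lambda$ is admissible once $n^{-1/p}\ge2^{-n}$. Smaller $n$ are absorbed in the constant, since $\|\hat F(x)-F_*(x)\|\le2$. Then \eqref{eq:rate} follows from \eqref{eq:bias} and Lemma~\ref{lma:gamma}.

Summing the bound of Lemma~\ref{lma:vaw} over an orthonormal basis of $\HY$ shows that the ridge candidate with parameter $\lambda$ satisfies
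\[ \tr\cR_\psi\le\lambda^\beta\|F_*\|_\beta^2+\Gamma_X(\lambda)/n . \]
Together with Theorem~\ref{theo:agg}(2), this gives \eqref{eq:hs}.\qed

\subsection{Proof of Corollary \ref{cor:black}}
Write $\varepsilon=\varepsilon_n$, and let $(g_k)$ be an $\varepsilon$-net from \eqref{ent}. Fit each $\hat f_{g_k}$ on the first $n$ observations and clip it to $[-1,1]$, which does not increase its risk. On the remaining observations, aggregate $F_0=0$ and the maps
\[ F_k(x)=\hat f_{g_k}(x)\,\frac{g_k}{\|g_k\|^2}\qquad\text{for those $k$ with }\|g_k\|\ge\varepsilon . \]
Each $\Sigma_k$ is bounded by $2C_{YY}$ plus an operator of rank at most one and norm at most $2\varepsilon^{-2}$. With $\zeta=\varepsilon^2$, Lemma~\ref{lma:gamma} gives $\Lambda_k\le C\varepsilon^{-2q}$, and hence $\|T_k\|\le C\varepsilon^2$.

Given $g$, choose $g_k$ with $\|g-g_k\|_\infty\le\varepsilon$. If $\|g_k\|<\varepsilon$, then $\|g\|_\infty\le2\varepsilon$, and comparison with $F_0$ gives $R(\hat F;g)\le C\varepsilon^2$. Otherwise, comparison with $F_k$ and with $F_0$ gives
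\[ R(\hat F;g_k)\le\varrho(g_k)^2+C\varepsilon^2,\qquad R(\hat F;g-g_k)\le C\varepsilon^2 . \]
The claim follows because $R(\hat F;\cdot)^{1/2}$ is a seminorm.\qed

\subsection{Proof of Theorem \ref{theo:trade}}
Let $\hat F$ be the estimator of Theorem~\ref{theo:rate} on the first $n_1=\lfloor n/2\rfloor$ observations. Put
\[ n_2=n-n_1,\qquad\rho=n_1^{-1/(1+q)},\qquad\lambda=n^{-\tau/p},\qquad\lambda'=n^{-\tau/q}. \]
Since $\tau\le q/(1+q)$, we have $\rho\le3\lambda'$. On the remaining $n_2$ observations, run \eqref{eq:vaw} with
\[ \psi(x)=\Big(\frac{\phi_X(x)}{\sqrt{n_2\lambda}},\ \frac{\hat F(x)}{\sqrt{n_2\lambda'}}\Big)\in\HX\oplus\HY, \]
and let $\tilde F$ be the average of the $n_2$ resulting maps.

We first bound the complexity of the learned features. Theorem~\ref{theo:agg}(1) with $\zeta=\rho$, together with Lemma~\ref{lma:vaw} and \eqref{eq:Lam}, gives $\cR(\hat F)\preceq2C_{YY}+T$ with $\tr T\le C\rho^{1-q}$. Since $\E[F_*(X)\otimes F_*(X)]\preceq C_{YY}$,
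\[ Q:=\E\int\hat F\otimes\hat F\,d\pi\preceq6C_{YY}+2T,\qquad\Gamma(Q,\lambda')\le6\Gamma_Y(\lambda')+\frac{C\rho^{1-q}}{\lambda'}\le Cn^\tau . \]
The kernel of $\psi$ is the sum of the kernels of its two components. By subadditivity and concavity,
\[ \E\sum_th_t\le\Gamma_X(\lambda)+\Gamma(Q,\lambda')\le Cn^\tau . \]

Apply Lemma~\ref{lma:vaw} conditionally on $\hat F$, once with $f=(\sqrt{n_2\lambda}\,f_0,0)$ for $f_0\in\HX$, and once with $f=(0,\sqrt{n_2\lambda'}\,g)$. By convexity and \eqref{eq:bias},
\[ R(\tilde F;g)\le\min\big\{\lambda^\beta\|Pg\|_\beta^2,\ R(\hat F;g)+\lambda'\|g\|^2\big\}+Cn^{\tau-1}\|g\|^2 . \]
By \eqref{eq:rate} and $\rho\le3\lambda'$, the resulting exponent is at least
\[ \min\Big\{1-\tau,\ \max\Big(\frac{\tau\beta}p,\ \min\Big(\frac\beta{\beta+p},\frac\tau q\Big)\Big)\Big\}, \]
which is at least $r_\tau(\beta)$.\qed

\section{Proofs of the Lower Bounds}
\subsection{Proof of Theorem \ref{theo:lower}}
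Write $\nu(h)=\int h\,d\nu$. In the span of the first two eigenvectors of $C_{YY}$, choose $g_0$ with $\|g_0\|=1$ and $\nu(g_0)=0$. Then $\sigma^2:=\nu(g_0^2)\in[\eta_2,1]$. Set $\epsilon=\sigma^2/(4+\sigma^2)$, so that $\epsilon\ge\eta_2/5$.

Fix an $m$ attaining the maximum in the theorem. In the span of the first $m+2$ eigenvectors, choose $L_2(\nu)$-orthonormal functions $v_1,\dots,v_m$ with $\nu(v_i)=\nu(g_0v_i)=0$. For $\omega\in\{-1,1\}^m$, put
\[ a^2=\min\Big\{\frac1n,\frac{\eta_{m+2}}m\Big\},\qquad h_\omega=a\sum_i\omega_iv_i,\qquad g_\omega=g_0+h_\omega . \]
Then $\|h_\omega\|^2\le ma^2/\eta_{m+2}\le1$ and $\|g_\omega\|\le2$. Let $X\sim\nu$, and let $Y$ given $X=x$ have the law
\[ \epsilon\,\delta_x(dy)+(1-\epsilon)\Big(1-\tfrac14g_\omega(x)g_0(y)\Big)\nu(dy). \]
The expression in the large parentheses lies in $[1/2,3/2]$. Since $\nu(g_0)=\nu(g_\omega)=0$, this is a Markov kernel and $Y\sim\nu$. Whenever $\nu(h)=0$, its conditional expectation operator satisfies
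\[ P_\omega h=\epsilon h-\tfrac{1-\epsilon}4\,\nu(g_0h)\,g_\omega . \]
Because $(1-\epsilon)\sigma^2/4=\epsilon$, we obtain
\[ P_\omega g_\omega=0,\qquad P_\omega h_\omega=\epsilon h_\omega,\qquad P_\omega g_0=-\epsilon h_\omega . \]
Thus $F_1$ is exact on $g_\omega$, and $F_2$ is exact on $h_\omega$.

Suppose $\omega$ and $\omega'$ differ in one coordinate. By convexity, the Kullback--Leibler divergence between their joint laws is at most that between the second mixture components. Bounding the latter by the $\chi^2$ divergence gives $2\cdot\frac1{16}(2a)^2\sigma^2\le1/n$. By Lemma~\ref{lma:assouad} and linearity in the test function, for some $\omega$,
\[ \frac{\epsilon^2ma^2}7\le R(\hat F;g_0)\le2R(\hat F;g_\omega)+2R(\hat F;h_\omega). \]
Since $2\|g_\omega\|^2+2\|h_\omega\|^2\le10$, one of the unit vectors $g_\omega/\|g_\omega\|$ and $h_\omega/\|h_\omega\|$ has risk at least $\epsilon^2ma^2/70\ge\eta_2^2ma^2/1750$.\qed

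\subsection{Proof of Theorem \ref{theo:frontier}}
Both Sobolev spaces satisfy the entropy bound \eqref{ent}, with exponents $p$ and $q$ respectively. By Lemma~\ref{lma:gamma}, \eqref{evd} holds uniformly over the class. Sufficiency therefore follows from Theorem~\ref{theo:trade}. It remains to prove necessity.

{\bf Bump functions:} Fix a smooth $[0,1]$-valued function, compactly supported in $(0,1)^d$ and equal to $1$ at the center. For $1\le m\le n$, divide $[0,1/2]^d$ into $\lceil m^{1/d}\rceil^d$ equal cubes, and place a rescaled copy of this function in $m$ of them. Call these copies $b_1,\dots,b_m$ on $E_X$ and $\chi_1,\dots,\chi_m$ on $E_Y$. Let $z_i$ be the center of the cube of $\chi_i$. Then $c/m\le\|b_i\|^2_{L_2(\pi)}\le1/m$, and for all real coefficients $a_i$,
\begin{equation}\label{eq:bump}
\Big\|\sum_ia_i\chi_i\Big\|^2\le Cm^{1/q-1}\sum_ia_i^2,\qquad\Big\|\sum_ia_ib_i\Big\|_\beta^2\le Cm^{\beta/p-1}\sum_ia_i^2 .
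\end{equation}
Indeed, the Sobolev estimates follow from scaling and disjointness of supports at integer orders, and by interpolation at other orders. H\"older's inequality $\|f\|_\beta\le\|f\|_{L_2(\pi)}^{1-\beta}\|f\|_{\HX}^\beta$ then gives the second bound.

{\bf The family of laws:} Fix distinct points $z_+,z_-\in E_Y\setminus[0,1/2]^{d_Y}$. Fix a smooth function $g_0$ that vanishes on $[0,1/2]^{d_Y}$ and has $g_0(z_\pm)=\pm1$. These choices do not depend on $m$ or $n$. For $\omega\in\{-1,1\}^m$, put
\[ a=\frac12\sqrt{\frac mn},\qquad\theta_\omega=\frac a2\sum_i\omega_ib_i,\qquad h_\omega=a\sum_i\omega_i\chi_i . \]
Given $X=x$, let $Y=z_i$ with probability $b_i(x)/2$, and let $Y=z_\pm$ with probability
\[ \frac12-\frac14\sum_ib_i(x)\pm\frac12\theta_\omega(x)\ \ge\ \frac18 . \]
Under this law,
\[ P_\omega g_0=P_\omega h_\omega=\theta_\omega,\qquad P_\omega(g_0-h_\omega)=0 . \]
By \eqref{eq:bump},
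\begin{equation}\label{eq:norms}
\|h_\omega\|^2\le C\,\frac mn\,m^{1/q},\qquad\|\theta_\omega\|_\beta^2\le C\,\frac mn\,m^{\beta/p}.
\end{equation}
Flipping $\omega_i$ changes each of the probabilities of $z_\pm$ by $ab_i(x)/2$. The $\chi^2$ divergence between the two joint laws, and hence their Kullback--Leibler divergence, is at most $4a^2\|b_i\|^2_{L_2(\pi)}\le1/n$. By Lemma~\ref{lma:assouad}, every estimator satisfies
\begin{equation}\label{eq:hard}
R(\hat F_n;g_0)\ge c_1\frac mn\qquad\text{for some }\omega,
\end{equation}
where $c_1>0$ does not depend on $m$ or $n$.

{\bf The constraints on a profile:} Suppose $(\hat F_n)$ attains $r$. First take $m=\lfloor n^{p/(\beta+p)}\rfloor$. Then $\|\theta_\omega\|_\beta\le C$, and \eqref{eq:hard} gives $r(\beta)\le\beta/(\beta+p)$. Consequently,
\[ \tau_\beta:=r(\beta)\min\Big(q,\frac p\beta\Big)\le\frac{\min(q\beta,p)}{\beta+p}\le\frac q{1+q}. \]
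We claim that
\begin{equation}\label{eq:constraint}
r(\beta')\le1-\tau_\beta\qquad\text{for all }\beta,\beta'\in(0,1].
\end{equation}
We may assume $\tau_\beta>0$. Take $m=\lfloor\gamma n^{\tau_\beta}\rfloor$, where $\gamma\in(0,1)$ is fixed and $n$ is large. Then $m^{1/q}+m^{\beta/p}\le2\gamma n^{r(\beta)}$. By \eqref{eq:norms} and the guarantee at $\beta$,
\[ R(\hat F_n;h_\omega)\le CK_\beta\,\gamma\,\frac mn\le\frac{c_1}4\,\frac mn, \]
provided that $\gamma$ is small enough. For the $\omega$ in \eqref{eq:hard}, linearity gives
\[ R(\hat F_n;g_0-h_\omega)\ge\tfrac12R(\hat F_n;g_0)-R(\hat F_n;h_\omega)\ge\frac{c_1}4\,\frac mn . \]
The function $g_0-h_\omega$ has conditional expectation zero. Its norm is bounded uniformly in $n$, by \eqref{eq:norms} and $\tau_\beta\le q/(1+q)$. The guarantee at $\beta'$ therefore gives $n^{\tau_\beta-1}\le Cn^{-r(\beta')}$ for large $n$. This proves \eqref{eq:constraint}.

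Set $\tau=\sup_\beta\tau_\beta\le q/(1+q)$. Then $r\le1-\tau$ by \eqref{eq:constraint}, and $r(\beta)\le\tau\max(1/q,\beta/p)$ by the definition of $\tau$. Hence $r\le r_\tau$.\qed

\subsection{Proof of Corollary \ref{cor:two}}
If $r(\beta_i)=r_i$, then $\tau_{\beta_i}=\min(qr_i,1-r_i)$. Since $1-r_1>1-r_2$, the constraint \eqref{eq:constraint} forces $qr_1\le1-r_2$.

Conversely, suppose $qr_1\le1-r_2$, and let $\tau=\min\{1-r_2,q/(1+q)\}$. Then $\tau\ge\min(qr_i,1-r_i)$ and $1-\tau\ge r_i$ for $i=1,2$. Hence $r_\tau(\beta_i)=r_i$.

If all the scalar rates are attainable, take $\beta_2=1$ and let $\beta_1\uparrow1$ to obtain $q\le p$. If $q\le p$, they are attained by \eqref{eq:rate}.\qed

\section{Auxiliary Results}
The following facts are standard. We include the proofs for completeness.

\begin{lma}\label{lma:gamma}
Let $A\succeq0$ have eigenvalues at most $cj^{-1/q}$, where either $q<1$, or $q=1$ and $\tr A\le1$. Then $\Gamma(A,\zeta)\le C\zeta^{-q}$ for all $\zeta>0$. Moreover, \eqref{ent} implies $\eta_j\le Cj^{-1/q}$, with $C$ independent of $\nu$.
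\end{lma}
\begin{proof}
For $q<1$, bound the sum over eigenvalues by $\int_0^\infty\log(1+cx^{-1/q}/\zeta)\,dx=C\zeta^{-q}$. For $q=1$, use $\Gamma(A,\zeta)\le\tr A/\zeta$.

If $\eta_j>0$, the image of the unit ball of $\HY$ in $L_2(\nu)$ contains a $j$-dimensional ball of radius $\sqrt{\eta_j}$. Comparing volumes gives $2^j\le N(\sqrt{\eta_j}/2)$, and the last claim follows.
\end{proof}

\begin{lma}\label{lma:edet}
Let $v_1,\dots,v_n$ be i.i.d.\ square integrable vectors in a separable Hilbert space, and let $A=\E[v_1\otimes v_1]$. Then $\E\det(\Id+\sum_tv_t\otimes v_t)\le\det(\Id+nA)$.
\end{lma}
\begin{proof}
The determinant on the left is the sum of the Gram determinants of all subfamilies of $(v_t)$. Apply the Cauchy--Binet formula in an eigenbasis of $A$. It shows that a subfamily of size $i$ has expected Gram determinant $i!\,\sigma_i$, where $\sigma_i$ is the $i$th elementary symmetric function of the eigenvalues of $A$. Finally, $\sum_i\binom ni\,i!\,\sigma_i\le\sum_in^i\sigma_i=\det(\Id+nA)$.
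\end{proof}

\begin{lma}[Assouad's lemma; see \cite{tsy09}]\label{lma:assouad}
Consider laws indexed by $\omega\in\{-1,1\}^m$, with common input marginal $\pi$. Suppose that laws whose indices differ in one coordinate have Kullback--Leibler divergence at most $1/n$. Suppose also that $P_\omega g_0=\sum_i\omega_if_i$ for a fixed $g_0$ and nonzero orthogonal functions $f_i\in L_2(\pi)$. Then every estimator based on $n$ observations satisfies $R(\hat F;g_0)\ge\frac17\sum_i\|f_i\|^2_{L_2(\pi)}$ for some $\omega$.
\end{lma}
\begin{proof}
Estimate $\omega_i$ by the sign of the coefficient of $\langle g_0,\hat F\rangle$ along $f_i$. Each wrong sign contributes at least $\|f_i\|^2_{L_2(\pi)}$ to the loss. By Pinsker's inequality, neighboring sample laws are at total variation distance at most $2^{-1/2}$. For uniform $\omega$, each sign is therefore wrong with probability at least $(1-2^{-1/2})/2>1/7$.
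\end{proof}

\end{document}
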